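# The Oracle Property of SEA-lasso under Arbitrary Collinearity of the Inactive Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard error adjusted adaptive lasso (SEA-lasso) was designed for collinear predictors, yet its oracle theorem assumes bounded eigenvalues and a tuning parameter of prescribed order. For a full-rank model matrix with $n-p\to\infty$ and i.i.d. errors of finite variance, we prove the oracle property under a signal condition that involves the inactive predictors only through their linear span. For Gaussian errors, this condition cannot be weakened in general. Our main result concerns tuning by the ordinary BIC. Suppose that the errors are Gaussian, $\limsup p/n<1$, and at most $n/\log n$ predictors are active, with strong enough signal. If a slowly growing constant is added to the squared $t$ statistics in the weights, then minimizing BIC over the whole solution path gives the oracle property, however collinear the inactive predictors are. For the unmodified weights, the same holds under a lower eigenvalue bound from which $o(\log n)$ inactive predictors may be exempt.

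**Key Words:** BIC; collinearity; Gaussian integration by parts; oracle property; solution path.

## 1 Introduction

Variable selection is hardest when the predictors are numerous and strongly related. Consider the model
$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon,$$
where $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ is a deterministic $n\times p$ matrix of rank $p<n$ with columns of norm $\sqrt n$. The errors are i.i.d. from a fixed law with mean 0 and variance $\sigma^2>0$.

The lasso (Tibshirani, 1996) penalizes all coefficients equally. The adaptive lasso (Zou, 2006) weights the penalty by a preliminary estimate, usually OLS, and attains the oracle property of Fan and Li (2001). Qian and Yang (2013) observed that OLS weights can fail under collinearity. They proposed SEA-lasso, which uses $t$ statistics instead and is tuned by BIC. Their main theorem, which follows Zou and Zhang (2009), allows $p$ to grow like $n^\nu$ with $\nu<1$. It assumes that the eigenvalues of $\mathbf X^T\mathbf X/n$ stay away from zero and infinity, and it does not cover BIC. Larger $p$ is allowed for the adaptive lasso by Huang, Ma and Zhang (2008), Zhang, Jeng and Liu (2008) and Zhou, van de Geer and Bühlmann (2009), under conditions on the design or on the accuracy of the preliminary estimate.

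For growing $p$, information criteria are usually given a heavier penalty than BIC. Chen and Chen (2008) add a combinatorial term, Wang, Li and Leng (2009) multiply $\log n$ by a diverging factor, and Fan and Tang (2013) require, for Gaussian errors, a penalty per variable of larger order than $\log p$. Hui, Warton and Foster (2015) let the penalty depend on the tuning parameter. Zhang, Liu and Yang (2026) treat strongly correlated designs by subset selection with a code-length penalty. The usual analysis replaces each penalized fit by its least squares refit, and for refits BIC breaks down once $p$ is well beyond $\sqrt n$ (Chen and Chen, 2008; Kim, Kwon and Choi, 2012).

In this article, we remove all restrictions on collinearity among the inactive predictors. We first do so for deterministic tuning, in a theorem that contains the main theorem of Qian and Yang. We then do so for the ordinary BIC with $p$ proportional to $n$. The second result needs Gaussian errors, at most $n/\log n$ active predictors, sufficient signal, and slightly stabilized weights; for the original weights it also needs a lower eigenvalue bound. It rests on a bound for the whole lasso path under pure noise that holds for every full-rank design, although the weights depend on the same noise.

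Section 2 describes the results, Section 3 gives examples, and Section 4 lists what remains open. Formal statements and proofs are in the Appendix.

## 2 SEA-lasso

### 2.1 Definition

Let $\mathbf C_n=\mathbf X^T\mathbf X/n$ and $v_j^2=(\mathbf C_n^{-1})_{jj}$. The $j$th $t$ statistic is $t_j=\sqrt n\,\hat\beta(\mathrm{ols})_j/(\hat\sigma v_j)$, where $\hat\sigma^2$ is the residual mean square of the full model. For fixed $\gamma>0$ and a deterministic $\delta_n\ge0$, define
$$\hat{\boldsymbol\beta}(\lambda)=\arg\min_{\boldsymbol\beta}\ \|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\lambda\sum_{j=1}^p w_j|\beta_j|,\qquad w_j=(t_j^2+\delta_n^2)^{-\gamma/2}.$$
SEA-lasso is the case $\delta_n=0$. Other additive stabilizers were used by Zou and Zhang (2009) and Chatterjee and Lahiri (2013).

Let $\mathcal A=\{j:\beta_j\ne0\}$ have size $q\ge1$, and let $\hat{\boldsymbol\beta}^o$ be the least squares estimate restricted to $\mathcal A$. We say that $\hat{\boldsymbol\beta}$ has the *oracle property* if
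$$P(\operatorname{supp}\hat{\boldsymbol\beta}=\mathcal A)\to1\quad\text{and}\quad\|\mathbf X(\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}^o)\|\xrightarrow{P}0. \tag{1}$$
If the errors are Gaussian, or if the largest leverage of $\mathbf X_{\mathcal A}$ tends to zero, then (1) and Lindeberg's theorem give
$$\boldsymbol\alpha^T(\mathbf X_{\mathcal A}^T\mathbf X_{\mathcal A})^{1/2}(\hat{\boldsymbol\beta}_{\mathcal A}-\boldsymbol\beta_{\mathcal A})\xrightarrow{d}N(0,\sigma^2) \tag{2}$$
for every sequence of unit vectors $\boldsymbol\alpha$.

Put $\tau_j=\sqrt n|\beta_j|/(\sigma v_j)$ and $b_n=\lambda_{\min}(\mathbf X_{\mathcal A}^T\mathbf X_{\mathcal A}/n)\le1$. We measure the signal by
$$\Delta_n=\Big(b_n^{-1}\sum_{j\in\mathcal A}\tau_j^{-2\gamma}\Big)^{1/2},\qquad \Gamma_n=\min_{\emptyset\ne J\subseteq\mathcal A}\frac{\operatorname{dist}^2(\mathbf X\boldsymbol\beta,\operatorname{span}\{\mathbf x_j:j\notin J\})}{\sigma^2|J|}.$$
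The second quantity resembles the degree of separation of Shen, Pan and Zhu (2012). Neither changes when the inactive predictors are replaced by another basis of their span, however ill-conditioned.

Finally, set $M_n=\max(\delta_n,p^{1/r})$ if the errors have a finite moment of order $r\ge2$, and $M_n=\max(\delta_n,\sqrt{\log 2p})$ if they are sub-Gaussian.

### 2.2 Consistency with deterministic tuning

Theorem 1 shows that a suitable $\lambda_n$ gives (1) whenever $n-p\to\infty$ and
$$M_n^{1+\gamma}\Delta_n\to0. \tag{3}$$
For $\gamma=1$, the conditions of Qian and Yang force $\sqrt n\min_{\mathcal A}|\beta_j|\gg p^{3/2}$. With sub-Gaussian errors, $\delta_n=0$ and a well-conditioned design, (3) asks only for $\sqrt n\min_{\mathcal A}|\beta_j|\gg\sqrt q\log 2p$. That rate is implicit in Zhang, Jeng and Liu (2008), and the proof of Theorem 1 is the standard Karush–Kuhn–Tucker (KKT) argument. What it adds is that the conditioning of the inactive predictors drops out.

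### 2.3 Tuning by BIC

Following Qian and Yang, let $\hat\lambda$ minimize, over all $\lambda\ge0$,
$$\mathrm{BIC}(\lambda)=\log\frac{\|\mathbf y-\mathbf X\hat{\boldsymbol\beta}(\lambda)\|^2}{n}+\frac{\log n}{n}\,|\operatorname{supp}\hat{\boldsymbol\beta}(\lambda)|.$$
Theorem 2 proves (1) for $\hat{\boldsymbol\beta}(\hat\lambda)$ under (3), Gaussian errors, $\limsup p/n<1$, $q\le n/\log n$ and $\Gamma_n/\log n\to\infty$. With $\delta_n=\log\log n$, no further condition is needed. With $\delta_n=0$, it suffices that $\lambda_{\min}(\mathbf C_n)$ stay away from zero.

Since $\Gamma_n\ge(\sum_{\mathcal A}\tau_j^{-2})^{-1}$, for $\gamma=1$ and these two choices of $\delta_n$ both signal conditions follow from $\Delta_n\log n\to0$.

The idea is as follows. A large fit to pure noise, found by searching among many variables, has distant competitors that are almost as good. Averaging two of them would improve the lasso objective, which is impossible at its optimum. The existence of many distant near-maxima is known for Gaussian fields (Chatterjee, 2014; Ding, Eldan and Zhai, 2015), and we borrow from that literature the use of Gibbs averages with Gaussian integration by parts. That shrinkage offsets the cost of searching also underlies Zou, Hastie and Tibshirani (2007) and Lockhart, Taylor, Tibshirani and Tibshirani (2014), who treat nonrandom weights.

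## 3 Examples

In this section the errors are Gaussian and $\delta_n=0$.

### 3.1 A nearly duplicated inactive predictor

Take $p=3$, $\gamma=1$ and $\boldsymbol\beta=(1,0,0)^T$. Let $\mathbf x_1$ be orthogonal to $\mathbf x_2$ and $\mathbf x_3$, and let $\mathbf x_2^T\mathbf x_3/n=\rho_n$. By Theorem 2(ii) with $\mathcal E=\{2,3\}$, BIC-tuned SEA-lasso has the oracle property for every sequence $\rho_n\in(-1,1)$.

The adaptive lasso with OLS weights selects $\{1\}$ only if
$$|\mathbf x_1^T\mathbf y|\,|\hat\beta(\mathrm{ols})_1|>\lambda/2\ge|\mathbf x_2^T\mathbf y|\,|\hat\beta(\mathrm{ols})_2|.$$
The left side is $O_P(n)$. The right side is $\sigma^2(1-\rho_n^2)^{-1/2}$ times the absolute product of two standard normal variables. Hence, if $n^2(1-\rho_n^2)\to0$, that path misses the true model with probability tending to one. This is an extreme form of the advantage that Qian and Yang saw in simulations.

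### 3.2 Necessity of the signal condition

Let $2\le q\le p/2$ and $\beta_1=\dots=\beta_q>0$. Let the inactive predictors be orthogonal to each other and to the active ones. For any $b_n\in(0,1]$, take
$$\mathbf X_{\mathcal A}^T\mathbf X_{\mathcal A}/n=\kappa\mathbf I-(\kappa-b_n)\mathbf 1\mathbf 1^T/q,\qquad\kappa=(q-b_n)/(q-1)\in[1,2].$$
All active $\tau_j$ share one value $\tau$. Suppose that $n-p\to\infty$ and $\tau^2/\log q\to\infty$. Proposition 1 shows that (3) is then necessary for selection consistency and (2), even if $\lambda$ may depend on the data.

### 3.3 Refitting

Take an orthogonal design with $p=\lfloor n/2\rfloor$ and one fixed nonzero coefficient. With probability tending to one, the path contains the true model together with the best inactive predictor. Refitting this model lowers the residual sum of squares of the true model by $(2+o_P(1))\sigma^2\log n$, so BIC based on refits overselects. Theorem 2 therefore cannot be proved by passing to refits.

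## 4 Further Extensions

We have not proved Theorem 2 for $\delta_n=0$ without an eigenvalue condition. The obstacle is the singularity of $|t|^{-\gamma}$ at zero, which violates condition (7) below. Theorem 2 also assumes Gaussian errors, and the case $p\ge n$ is not treated here.

## 5 Appendix

Norms are Euclidean unless marked otherwise. "With high probability" means with probability tending to one.

### 5.1 Theorems and Proofs

**Theorem 1.** Suppose that $n-p\to\infty$,
$$\frac{\lambda_n}{\sqrt n\,M_n^{1+\gamma}}\to\infty\quad\text{and}\quad\frac{\lambda_n\Delta_n}{\sqrt n}\to0.$$
Then $\hat{\boldsymbol\beta}(\lambda_n)$ satisfies (1). Such a $\lambda_n$ exists exactly when (3) holds.

This contains Theorem 2 of Qian and Yang, with $p=O(n^\nu)$ as in their proof. Take $\delta_n=0$ and $r=2$. Their condition (e) gives the first limit, (a) and (f) give the second, and (a) and (b) give the leverage condition for (2).

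*Proof of Theorem 1.* Rescale so that $\sigma=1$, and put $\xi=\boldsymbol\epsilon$, $Z=\mathbf X/\sqrt n$, $\theta=\sqrt n\boldsymbol\beta$ and $\ell=\lambda/(2\sqrt n)$. The objective becomes
$$\tfrac12\|\mathbf y-Z\theta\|^2+\ell\sum_j w_j|\theta_j|.$$
Let $z_j$ be the columns of $Z$, and let $d_j$ be the $j$th column of $Z\mathbf C_n^{-1}$ divided by $v_j$. Then $\|d_j\|=1$, $d_j^Tz_i=1\{i=j\}/v_j$ and $t_j=d_j^T\mathbf y/\hat\sigma$. Let $\Pi$ project onto the span of the active predictors, and put $a_j=(I-\Pi)z_j$ for $j\notin\mathcal A$.

Write $\hat\sigma^2=\xi^TQ\xi/(n-p)$, where $Q$ is a projection of rank $n-p$. The off-diagonal part has mean zero and variance at most $2/(n-p)$. The diagonal part is an average of the $\xi_i^2$ with weights at most $1/(n-p)$, so it tends to one in probability by truncation. Thus $\hat\sigma\xrightarrow{P}1$.

By Rosenthal's inequality or the sub-Gaussian tail bound, and a union bound, the maxima over $j$ of $|d_j^T\xi|$, $|d_j^T\Pi\xi|$ and $|a_j^T\xi|$ are $O_P(M_n)$. By (3), $\min_{\mathcal A}\tau_j\ge\Delta_n^{-1/\gamma}\gg M_n$. Therefore
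$$\max_{j\notin\mathcal A}w_j^{-1}=O_P(M_n^\gamma),\qquad w_j\le(2/\tau_j)^\gamma\ \text{ for all }j\in\mathcal A\text{ with high probability}. \tag{4}$$

Let $\hat\theta$ satisfy the KKT conditions in the active coordinates. That is, $e=\mathbf y-Z\hat\theta$ has $z_j^Te=\ell w_j\zeta_j$ with $|\zeta_j|\le1$ for $j\in\mathcal A$. Put
$$h=Z_{\mathcal A}(Z_{\mathcal A}^TZ_{\mathcal A})^{-1}(w_j\zeta_j)_{j\in\mathcal A},\qquad u=\sum_{j\notin\mathcal A}\hat\theta_ja_j.$$
Then $\Pi e=\ell h$. On the event in (4), simultaneously for all $\ell$,
$$e=(I-\Pi)\xi-u+\ell h,\qquad Z(\hat\theta-\theta)=\Pi\xi+u-\ell h,\qquad\|h\|\le2^\gamma\Delta_n. \tag{5}$$

Now let $\hat\theta$ minimize the objective among vectors supported in $\mathcal A$. Then $u=0$ and $\ell\|h\|=o_P(1)$. So $\max_{j\notin\mathcal A}|z_j^Te|=O_P(M_n)$, which is below $\ell\min_{j\notin\mathcal A}w_j$ with high probability. Hence $\hat\theta$ is the unrestricted minimizer. Uniformly in $j\in\mathcal A$,
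$$|\hat\theta_j-\theta_j|/v_j=|d_j^T(\Pi\xi-\ell h)|=O_P(M_n),$$
whereas $|\theta_j|/v_j=\tau_j\gg M_n$. So no active coefficient vanishes. Finally, the fit differs from the oracle fit by $-\ell h$. □

Our main result concerns BIC.

**Theorem 2.** Suppose that the errors are Gaussian, $\limsup p/n<1$, $q\le n/\log n$, $\Gamma_n/\log n\to\infty$, and (3) holds. Assume one of the following:

(i) $\delta_n^2/\log\log n\to\infty$;

(ii) there are a constant $b\in(0,1]$ and a set $\mathcal E$ of $o(\log n)$ inactive predictors such that $\|\mathbf X\mathbf c\|^2\ge nb\sum_{j\notin\mathcal A\cup\mathcal E}c_j^2$ for all $\mathbf c\in\mathbb R^p$.

Then $\hat{\boldsymbol\beta}(\hat\lambda)$ satisfies (1) and (2).

Case (i) places no condition on the design. Case (ii) allows any $\delta_n\ge0$, and holds with $\mathcal E=\emptyset$ if $\lambda_{\min}(\mathbf C_n)\ge b$.

The proof rests on a theorem about pure noise. Let $\xi\sim N(0,I_n)$. Let the $a_j\in\mathbb R^n$ be deterministic, linearly independent and of norm at most one. Let the $d_j$ be deterministic unit vectors with $d_j^Ta_i\ne0$ exactly when $i=j$. Put
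$$W(t)=(t^2+\delta_n^2)^{-\gamma/2},\qquad W_j=W(d_j^T\xi),\qquad u_\phi=\sum_j\phi_ja_j.$$
For a vector $\omega\ge0$, let $\phi(\omega)$ maximize
$$H_\omega(\phi)=\xi^Tu_\phi-\tfrac12\|u_\phi\|^2-\sum_j\omega_j|\phi_j|.$$
Write $u(\omega)=u_{\phi(\omega)}$, and let $k(\omega)$ be the number of nonzero entries of $\phi(\omega)$. Given a sequence $\eta_n\to0$, let $\Omega_n$ consist of all $\omega$ such that, for some $c\ge0$, $(1-\eta_n)cW_j\le\omega_j\le cW_j$ for every $j$.

**Theorem 3.** Assume either (i), or

(ii′) $\|u_\phi\|^2\ge b\sum_{j\notin\mathcal E}\phi_j^2$ for all $\phi$, where $b\in(0,1]$ is fixed and $|\mathcal E|=o(\log n)$.

Then, for every $\varepsilon>0$,
$$P\{\xi^Tu(\omega)\le\varepsilon\,k(\omega)\log n\ \text{ for all }\omega\in\Omega_n\}\to1. \tag{6}$$

For case (i) we need the following lemma. It says that a large maximum over a small set can be improved by averaging two points of the set.

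**Lemma 1.** Given $K>0$, $C_0\ge1$ and $\alpha\in(0,1)$, there are constants $B\ge3$ and $c>0$ with the following property. Let $L,\delta\ge1$, and let $\mathcal N$ be a finite set with $\log|\mathcal N|\le C_0L$. For each $\phi\in\mathcal N$, let $u_\phi$ be a fixed vector with $\|u_\phi\|^2\le L$. Let $\pi_\phi(\xi)\ge0$ be smooth and bounded, with bounded first and second derivatives, and suppose that
$$\|\nabla\pi_\phi\|\le K\pi_\phi/\delta,\qquad\operatorname{tr}\nabla^2\pi_\phi-\xi^T\nabla\pi_\phi\le K\pi_\phi. \tag{7}$$
Put $H_\phi=\xi^Tu_\phi-\frac12\|u_\phi\|^2-\pi_\phi$ and
$$F_0=\max_\phi\xi^Tu_\phi,\qquad F_1=\max_\phi H_\phi,\qquad F_2=\max_{\phi,\phi'}\Big\{\tfrac12(H_\phi+H_{\phi'})+\tfrac18\|u_\phi-u_{\phi'}\|^2\Big\}.$$
Then, for $\xi\sim N(0,I_n)$,
$$P(F_0\le L,\ F_1\ge2\alpha L,\ F_2-F_1\le L/B)\le\exp\{1-c\min(L,\delta^2)\}.$$

*Proof.* Let $\langle\cdot\rangle_s$ denote the average over $\mathcal N$ with weights proportional to $e^{sH_\phi}$. The function $\mathcal D(s)=F_1-\langle H\rangle_s\ge0$ is minus the derivative of $\log\sum_\phi e^{s(H_\phi-F_1)}$. Hence
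$$\int_0^\infty\mathcal D(s)\,ds\le\log|\mathcal N|\le C_0L. \tag{8}$$
Drawing two points independently from these weights gives
$$\langle\|u-\langle u\rangle_s\|^2\rangle_s\le4(F_2-\langle H\rangle_s). \tag{9}$$

Put $g_\phi=\nabla H_\phi=u_\phi-\nabla\pi_\phi$, and consider the vector field
$$V_s=\langle Ku+\nabla\pi\rangle_s=\langle(K+1)u-g\rangle_s.$$
With bars denoting centering under $\langle\cdot\rangle_s$, differentiation in $\xi$ gives
$$\operatorname{div}V_s=\langle\operatorname{tr}\nabla^2\pi\rangle_s+s\big\langle\{(K+1)\bar u-\bar g\}^T\bar g\big\rangle_s\le\langle\operatorname{tr}\nabla^2\pi\rangle_s+\frac{s(K+1)^2}{4}\langle\|\bar u\|^2\rangle_s.$$
Use (7), (9) and $\xi^Tu_\phi-\pi_\phi\ge H_\phi$. For $s\ge1$ and $K_1=K+(K+1)^2$, we obtain
$$\xi^TV_s-\operatorname{div}V_s\ge K\langle H\rangle_s-s(K+1)^2(F_2-\langle H\rangle_s)\ge KF_1-K_1s\{\mathcal D(s)+F_2-F_1\}.$$
Let $V=(\log B)^{-1}\int_1^BV_s\,ds/s$. By (8) and $F_2\ge F_1$,
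$$\xi^TV-\operatorname{div}V\ge KF_1-K_1\frac{C_0L+B(F_2-F_1)}{\log B}. \tag{10}$$

Choose $B\ge3$ with $K_1(C_0+2)/\log B\le K\alpha/2$. Define the Lipschitz cutoff
$$\chi=\Big[\min\Big\{1,\ 2-\frac{F_0}{L},\ \frac{F_1}{\alpha L}-1,\ 2-\frac{B(F_2-F_1)}{L}\Big\}\Big]_+,$$
which equals one on the event in the lemma. Where $\chi>0$, the right side of (10) is at least $K\alpha L/2$.

We also need bounds on $V$ and $\nabla\chi$ where $\chi>0$. There $\langle\pi\rangle_s\le F_0-\langle H\rangle_s\le2L+\mathcal D(s)$. A maximizer in $F_1$ has $\pi_\phi\le2L$, and a maximizing pair in $F_2$ has $(\pi_\phi+\pi_{\phi'})/2\le F_0-F_2\le2L$. So (7) and (8) give, almost everywhere on $\{\chi>0\}$,
$$\|V\|\le C(\sqrt L+L/\delta),\qquad\|\nabla\chi\|\le C(\sqrt L+L/\delta)/L,$$
where $C$ depends only on $K,C_0,\alpha$. Also $\nabla\chi=0$ almost everywhere on $\{\chi=0\}$.

For an integer $i\ge1$, Gaussian integration by parts yields
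$$\frac{K\alpha L}{2}E\chi^i\le E[\chi^i(\xi^TV-\operatorname{div}V)]=iE[\chi^{i-1}V^T\nabla\chi]\le\frac{4C^2Li}{\min(L,\delta^2)}E\chi^{i-1}.$$
Thus $E\chi^i\le e^{-1}E\chi^{i-1}$ for all $i\le c\min(L,\delta^2)$, where $c=K\alpha/(8eC^2)$. Iterating proves the lemma. □

*Proof of Theorem 3.* Let $k$ range over the powers of two up to $2n$, and write $L=9k\log n$. It suffices to prove that, for each $\varepsilon\in(0,1)$, with high probability $\xi^Tu(\omega)\le\varepsilon L$ for all such $k$ and all $\omega\in\Omega_n$ with $k(\omega)\le k$.

**Step 1: basic bounds.** If $Q$ has rank at most $m$ and operator norm at most one, Gaussian concentration gives, for $n\ge3$,
$$P(\|Q\xi\|>3\sqrt{m\log n})\le n^{-2m}. \tag{11}$$
Let $\Pi_S$ project onto the span of $\{a_j:j\in S\}$. With high probability,
$$\|\Pi_S\xi\|^2\le9|S|\log n\ \text{ for all }S,\qquad n^{-2}\le|d_j^T\xi|\le n\ \text{ for all }j. \tag{12}$$
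On this event $W_j\in[W_-,W_+]$, where $W_-=W(n)$, $W_+=W(n^{-2})$ and $W_+/W_-\le n^{3\gamma}$.

The KKT conditions give
$$\xi^Tu(\omega)=\|u(\omega)\|^2+\sum_j\omega_j|\phi_j(\omega)|.$$
So $F(\omega):=\max H_\omega=\|u(\omega)\|^2/2$, and $F$ is nonincreasing in each $\omega_j$. On (12), if $k(\omega)\le k$, then $\xi^Tu(\omega)\le\sqrt L\|u(\omega)\|$. Consequently
$$\|u(\omega)\|^2\le L,\qquad\sum_j\omega_j|\phi_j(\omega)|\le L. \tag{13}$$

**Step 2: reduction to few penalties.** Fix $\eta\in(0,1)$. For each $k$ we construct a list $\mathcal F_k$ of $O(\log n)$ penalty vectors. Each has the form $(cW_j)_j$ or $(c,\dots,c)$ with a deterministic $c\ge0$. With high probability, for all $k$ and all $\omega\in\Omega_n$ with $k(\omega)\le k$, some $\omega'\in\mathcal F_k$ will satisfy
$$\omega'\le(1+\eta)\omega,\qquad F(\omega')\le F(\omega)+\eta L. \tag{14}$$

Let $f(\mu)=\|u(\mu\mathbf 1)\|$, a 1-Lipschitz function of $\xi$. Its mean is continuous and nonincreasing in $\mu\ge0$, and tends to zero as $\mu\to\infty$. Put $\eta'=\eta/8$, $I=\lceil1/\eta'\rceil+2$, $\mu_0=\infty$, and
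$$\mu_i=\inf\{\mu\ge0:Ef(\mu)\le i\eta'\sqrt L\},\qquad1\le i\le I.$$
By Gaussian concentration and a union bound, with high probability $|f(\mu_i)-Ef(\mu_i)|\le\eta'\sqrt L$ for all $i$ and $k$. Let $\mathcal F_k$ contain the vectors $\mu_i\mathbf 1$ and the vectors $(c'W_j)_j$ with
$$c'=\mu_iW_+^{-1}(1+\eta/2)^l,\qquad l=0,1,\dots,\Big\lceil\frac{\log(2n^{3\gamma})}{\log(1+\eta/2)}\Big\rceil.$$

Take $\omega\in\Omega_n$ with scale $c$ and $k(\omega)\le k$. For large $n$ its entries lie in the interval $[cW_-/2,cW_+]$. There are three cases.

- The interval contains some $\mu_i$. Then some listed $c'$ lies in $[c,(1+\eta/2)c]$. The vector $\omega'=(c'W_j)_j$ satisfies $\omega\le\omega'\le(1+\eta)\omega$ for large $n$, which gives (14).
- The interval lies strictly between $\mu_{i+1}$ and $\mu_i$, with $0\le i<I$. Take $\omega'=\mu_{i+1}\mathbf 1\le\omega$. Then $\|u(\omega')\|\le(i+2)\eta'\sqrt L$ and $\|u(\omega)\|\ge(i-1)\eta'\sqrt L$. With (13), $F(\omega')-F(\omega)\le(3\eta'+9\eta'^2/2)L\le\eta L$.
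- The interval lies strictly below $\mu_I$. Then $\|u(\omega)\|\ge(I-1)\eta'\sqrt L>\sqrt L$, which contradicts (13).

This proves (14). For $\phi=\phi(\omega)$, (13) and (14) imply
$$\sum_j\omega_j'|\phi_j|\le2L,\qquad H_{\omega'}(\phi)\ge F(\omega)-\eta L\ge F(\omega')-2\eta L. \tag{15}$$
There are $O(\log^2n)$ pairs $(k,\omega')$ in all.

**Step 3: case (i).** Fix a pair $(k,\omega')$. On (12), the entries of $\omega'$ lie in $[\omega_-,n^{3\gamma}\omega_-]$ for a deterministic $\omega_-\ge0$. For each $S$ with $|S|\le k$, equip the vectors supported in $S$ with the norm
$$\max\{\|u_\phi\|/\sqrt L,\ \omega_-\|\phi\|_1/(2L)\}.$$
Choose an $n^{-3\gamma-1}$-net inside the unit ball, of size at most $(3n^{3\gamma+1})^k$. The union $\mathcal N$ of these nets is deterministic, and $\log|\mathcal N|\le(1+\gamma)L$.

Put $\pi_\phi=\sum_j\omega_j'|\phi_j|$. For $\delta_n\ge1$, direct differentiation gives
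$$|W'|\le\gamma W/(2\delta_n),\qquad W''(t)-tW'(t)\le\gamma(\gamma+2)W(t).$$
Since the $d_j$ are unit vectors, (7) holds with $K=\gamma(\gamma+2)$ and $\delta=\delta_n$. It holds trivially if $\omega'$ is constant. Take $B$ from Lemma 1 with $C_0=1+\gamma$ and $\alpha=\varepsilon^2/8$, and use $\eta=\min\{\alpha,1/(3B)\}$ in Step 2.

Work on the events of Steps 1 and 2. Suppose that an $\omega$ assigned to this pair has $\xi^Tu(\omega)>\varepsilon L$. Then $\|u(\omega)\|>\varepsilon\sqrt L$, so $F(\omega)>4\alpha L$. By (13) and (15), $\phi(\omega)$ lies in one of the unit balls. Moving it to the nearest net point changes $H_{\omega'}$ by at most $4L/n$. Hence, for large $n$,
$$F_1\ge F(\omega)-2\eta L\ge2\alpha L.$$
By convexity of the penalty,
$$\tfrac12\{H_{\omega'}(\phi)+H_{\omega'}(\phi')\}+\tfrac18\|u_\phi-u_{\phi'}\|^2\le H_{\omega'}\Big(\frac{\phi+\phi'}{2}\Big).$$
So $F_2\le F(\omega')\le F(\omega)+\eta L$, and $F_2-F_1\le L/B$. Also $F_0\le L$ by (12). Thus the event of Lemma 1 occurs. Summed over all pairs, its probability is at most
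$$O(\log^2n)\exp\{-c\min(\log n,\delta_n^2)\},$$
which tends to zero under (i).

**Step 4: case (ii′).** Put $\Lambda=\sqrt{\log n}$, $U_j=a_j^T\xi$ and $\|\phi\|_*^2=\sum_{j\notin\mathcal E}\phi_j^2$. Fix $\alpha\in(0,1)$ and use $\eta=\alpha^2$ in Step 2. For a pair $(k,\omega')$, let $\psi=\phi(\omega')$. Call $j\notin\mathcal E$ *heavy* if
$$|\psi_j|\ge\alpha\Lambda,\qquad\operatorname{sign}(\psi_j)U_j\ge\alpha\Lambda,\qquad\omega_j'\le\Lambda/\alpha,\qquad\|\psi\|_*\le3\sqrt{L/b}.$$
We claim that there are $c,C>0$, depending only on $\alpha,b,\gamma$, such that for large $n$
$$P(j\text{ is heavy})\le2n^{-c}\,P(|\psi_j|\ge\alpha\Lambda/2,\ \|\psi\|_*\le C\sqrt L). \tag{16}$$

Write $\xi=\xi^\perp+xa_j$ with $\xi^\perp\perp a_j$, and condition on $\xi^\perp$. Then $x$ is centered normal with inverse variance $\|a_j\|^2\in[b,1]$. Among the penalties, only $\omega'_j$ can depend on $x$.

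The KKT conditions for solutions $\psi,\tilde\psi$ at $(\xi,\omega)$ and $(\tilde\xi,\tilde\omega)$ give
$$\|u_{\psi-\tilde\psi}\|^2\le(\xi-\tilde\xi)^Tu_{\psi-\tilde\psi}+\sum_i(\omega_i-\tilde\omega_i)(|\tilde\psi_i|-|\psi_i|).$$
In particular, lowering $\omega_j$ alone cannot decrease $|\psi_j|$. Changing first $x$ and then $\omega_j$, we obtain
$$\|\tilde\psi-\psi\|_*\le\frac{|\tilde x-x|+|\tilde\omega_j-\omega_j|}{b},\qquad|\tilde\psi_j|\ge|\psi_j|-\frac{|\tilde x-x|+(\tilde\omega_j-\omega_j)_+}{b}. \tag{17}$$

The set of $x$ for which $j$ is heavy with $\psi_j>0$ is closed. If it is nonempty, let $x_1\ge\alpha\Lambda$ be its minimum. Choose $\rho\in(0,1/2)$ with $(1-\rho)^{-\gamma}-1\le b\alpha^2/4$, and put $D=b\alpha\Lambda/4$ and $s=\rho D/8$. Let $x_0$ be the zero of the affine function $x\mapsto d_j^T\xi$. Define
$$\mathcal I=\begin{cases}[x_1-2s,\ x_1-s],&\text{if }|x_0-x_1|\ge D/4,\\ [x_1-D,\ x_1-D+s],&\text{otherwise.}\end{cases}$$
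In both cases $|x-x_0|\ge(1-\rho)|x_1-x_0|$ on $\mathcal I$. Hence, on $\mathcal I$,
$$\omega_j'(x)\le(1-\rho)^{-\gamma}\omega_j'(x_1)\le\omega_j'(x_1)+D.$$
By (17), $|\psi_j|\ge\alpha\Lambda/2$ and $\|\psi\|_*\le C\sqrt L$ throughout $\mathcal I$.

The interval $\mathcal I$ has length $s$ and lies in $[0,x_1-s]$. Comparing normal densities and using Mills' inequality,
$$P(x\ge x_1)\le\frac{e^{-bsx_1/2}}{bsx_1}P(x\in\mathcal I)\le n^{-c}P(x\in\mathcal I),$$
because $sx_1$ is at least a positive constant times $\log n$. The case $\psi_j<0$ is symmetric, and (16) follows.

The event on the right of (16) can hold for at most $4C^2L/(\alpha\Lambda)^2=O(k)$ indices $j\notin\mathcal E$ at once. The expected number of heavy indices is therefore $O(kn^{-c})$. By Markov's inequality and a union bound, with high probability every pair $(k,\omega')$ has at most $\alpha^2k$ heavy indices.

Now let $\phi=\phi(\omega)$ have support $S$ with $|S|\le k$, and take $\omega'$ from Step 2. By (15) and strong concavity, $\|u_{\psi-\phi}\|^2\le4\eta L$. Thus
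$$\|\psi-\phi\|_*\le2\alpha\sqrt{L/b},\qquad\|\phi\|_*\le\sqrt{L/b},\qquad\|\psi\|_*\le3\sqrt{L/b}.$$
Also $|U_j|\le3\Lambda$ by (12), and $3\Lambda\sqrt k=\sqrt L$. We split $\xi^Tu(\omega)=\sum_{j\in S}\phi_jU_j$ into three parts.

- The indices in $\mathcal E$ contribute $(\Pi_{\mathcal E}\xi)^T(u_\phi-\sum_{j\in S\setminus\mathcal E}\phi_ja_j)$, which is at most $2\|\Pi_{\mathcal E}\xi\|\sqrt{kL/b}$. Since $\|\Pi_{\mathcal E}\xi\|=o_P(\Lambda)$, this is at most $\alpha L/\sqrt b$ with high probability.
- The indices outside $\mathcal E$ with $\omega_j'>\Lambda/\alpha$ contribute at most $6\alpha L$, by (15).
- For the remaining indices, replacing $\phi_j$ by $\psi_j$ changes the sum by at most $2\alpha L/\sqrt b$. After the replacement, those with $|\psi_j|<\alpha\Lambda$ contribute at most $\alpha L$, and those with $\operatorname{sign}(\psi_j)U_j<\alpha\Lambda$ at most $\alpha L/\sqrt b$. The others are heavy and contribute at most $3\Lambda\alpha\sqrt k\|\psi\|_*\le3\alpha L/\sqrt b$.

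The total is at most $14\alpha L/\sqrt b$. Taking $\alpha=\varepsilon\sqrt b/14$ completes the proof. □

*Proof of Theorem 2.* We use the notation from the proof of Theorem 1. The vectors $a_j,d_j$, $j\notin\mathcal A$, meet the requirements of Theorem 3, and (ii) implies (ii′). Let $\hat\theta$ be the solution at $\ell$ and $R(\ell)$ its residual sum of squares. Let $k$ count the selected inactive predictors and $m$ the omitted active ones. All bounds below hold with high probability, simultaneously for all $\ell\ge0$.

For $j\notin\mathcal A$, (5) gives
$$a_j^T(\xi-u)=z_j^Te-\ell z_j^Th.$$
By (3), (4) and (5), $\|h\|=o_P(1)\min_{j\notin\mathcal A}w_j$. Define $\omega_j=|a_j^T(\xi-u)|$ if $\hat\theta_j\ne0$, and $\omega_j=\ell(w_j+\|h\|)$ otherwise. The KKT conditions for $\hat\theta$ then show that its inactive part equals $\phi(\omega)$.

Since $\hat\sigma\xrightarrow{P}1$, we have $\omega_j=\ell W_j(1+o_P(1))$ uniformly in $j$ and $\ell$. So $\omega\in\Omega_n$ if $\eta_n$ tends to zero slowly enough. Theorem 3 gives $\xi^Tu\le\varepsilon k\log n$ for any fixed $\varepsilon>0$.

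Let $J$ be the set of omitted active predictors, and let $Q_J$ project onto the span of $\{d_j:j\in J\}$. Then $Q_JZ\hat\theta=0$ and $\|Q_JZ\theta\|^2\ge\Gamma_nm$. By (11) and a union bound over $J$, $\|Q_J\Pi\xi\|\le3\sqrt{m\log n}$. Applying $Q_J$ to the second identity in (5), and using $u\perp h$ and $\Gamma_n/\log n\to\infty$, we get
$$\|u\|^2+\ell^2\|h\|^2=\|u-\ell h\|^2\ge\Gamma_nm/4.$$
With $R_{\mathcal A}=\|(I-\Pi)\xi\|^2$, the first identity in (5) now gives
$$R(\ell)=R_{\mathcal A}-2\xi^Tu+\|u\|^2+\ell^2\|h\|^2\ge R_{\mathcal A}-2\varepsilon k\log n+\Gamma_nm/4. \tag{18}$$

Choose a deterministic $\ell_0$ to which Theorem 1 applies. Its solution has support $\mathcal A$, and $R(\ell_0)=R_{\mathcal A}+o_P(1)\le2n$. Also $R(\ell)\ge(n-p)\hat\sigma^2\ge c_0n$ for a constant $c_0\in(0,1)$. Take $\varepsilon=c_0/8$. The difference between the BIC values at $\ell$ and $\ell_0$, multiplied by $n$, is
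$$n\log\{R(\ell)/R(\ell_0)\}+(k-m)\log n. \tag{19}$$

If $k>2m$, then by (18) the first term is at least $-(2\varepsilon k\log n+1)/c_0$, while the second exceeds $\frac12k\log n$. So (19) is positive for large $n$.

If $k\le2m$ and $m\ge1$, then (18) gives $R(\ell)-R(\ell_0)\ge\Gamma_nm/8$. Since $m\log n\le n$, concavity of the logarithm shows that the first term is at least
$$n\log\Big(1+\frac{\Gamma_nm}{16n}\Big)\ge m\log n\cdot\log\Big(1+\frac{\Gamma_n}{16\log n}\Big)>m\log n.$$
Again (19) is positive.

Every minimizer $\hat\ell$ therefore has $k=m=0$, and hence $R(\hat\ell)\le R(\ell_0)$. It follows that
$$\|\mathbf X\{\hat{\boldsymbol\beta}(\hat\lambda)-\hat{\boldsymbol\beta}^o\}\|^2=R(\hat\ell)-R_{\mathcal A}\le R(\ell_0)-R_{\mathcal A}=o_P(1).$$
This proves (1), and (2) follows because the errors are Gaussian. □

### 5.2 More on the example of Section 3.2

**Proposition 1.** Under the assumptions of Section 3.2, suppose that some choice of $\lambda$, possibly depending on the data, gives selection consistency and (2) for $\boldsymbol\alpha=\mathbf 1/\sqrt q$. Then $(\log p)^{(1+\gamma)/2}\Delta_n\to0$.

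*Proof.* Use the scaling in the proof of Theorem 1, and work on the event of correct selection. Write $\hat\theta^o=\sqrt n\hat{\boldsymbol\beta}^o$, and let $\bar e$ be the average of $\hat\theta_j^o-\hat\theta_j$ over $\mathcal A$. The statistic in (2) equals $G-\sqrt{qb_n}\,\bar e$, where $G$ is standard normal. The active $v_j$ share one value $v\ge(qb_n)^{-1/2}$, so $\bar e=O_P(v)$.

For $j\in\mathcal A$, the KKT conditions read
$$\kappa(\hat\theta_j^o-\hat\theta_j)-(\kappa-b_n)\bar e=\ell w_j\operatorname{sign}(\hat\theta_j).$$
Since $\tau^2/\log q\to\infty$, we have $\hat\theta_j^o=v\tau(1+o_P(1))$ and $w_j=\tau^{-\gamma}(1+o_P(1))$, uniformly over $\mathcal A$. A negative $\hat\theta_j$ would make the left side positive and the right side nonpositive. So all signs are positive with high probability. Averaging over $j$ gives
$$Y:=\sqrt{qb_n}\,\bar e=(1+o_P(1))\,\ell\Delta_n,$$
which is nonnegative with high probability.

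Both $G$ and $G-Y$ converge in law to $N(0,1)$. Hence $E\{\arctan G-\arctan(G-Y)\}\to0$, which forces $Y\xrightarrow{P}0$.

The KKT conditions in the inactive coordinates require
$$\ell\hat\sigma^\gamma\ge\max_{j\notin\mathcal A}|z_j^T\xi|^{1+\gamma}.$$
The $z_j^T\xi$, $j\notin\mathcal A$, are at least $p/2$ independent standard normal variables. With probability bounded away from zero, their largest absolute value exceeds a constant multiple of $\sqrt{\log p}$. Combined with $\ell\Delta_n\xrightarrow{P}0$, this proves the claim. □
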